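# A SHORT CONVERGENCE PROOF FOR THE INERTIAL PEACEMAN-RACHFORD SPLITTING METHOD WITH SQP REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Bnouhachem and Qin for the inertial Peaceman-Rachford splitting method with square quadratic proximal (SQP) regularization, applied to two-block convex programs on nonnegative orthants. The hypotheses are theirs: both relaxation factors lie in $(0,1)$, the inertial parameters are bounded by a constant less than one, the inertial terms satisfy a summability condition, and a saddle point exists. One quadratic identity, applied to each half of the iteration, replaces the matrix analysis. One nonincreasing sequence then gives the convergence of the iterates, residuals and objective values, together with the best-iterate rate $o(1/\sqrt{k})$.

**Keywords.** Peaceman-Rachford splitting method; Square quadratic proximal method; Inertial method; Lyapunov sequence.

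## 1. Introduction

This paper concerns the separable convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathbb R^{n_1}_+,\ y\in\mathbb R^{n_2}_+\}.\tag{1.1}$$

Here each $\theta_i:\mathbb R^{n_i}_+\to\mathbb R$ is convex and lower semicontinuous, $A\in\mathbb R^{l\times n_1}$, $B\in\mathbb R^{l\times n_2}$ and $b\in\mathbb R^l$. For $\beta>0$, put

$$L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^\top(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2 .$$

The Peaceman-Rachford splitting method (PRSM) [1, 2] minimizes $L_\beta$ in one block at a time and moves the multiplier after each minimization. With relaxation factors $\alpha$ and $\gamma$, it takes the form

$$\begin{cases}
x^{k+1}\in\arg\min\{L_\beta(x,y^k,\lambda^k)\mid x\in\mathbb R^{n_1}_+\},\\
\lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}+By^k-b),\\
y^{k+1}\in\arg\min\{L_\beta(x^{k+1},y,\lambda^{k+\frac12})\mid y\in\mathbb R^{n_2}_+\},\\
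\lambda^{k+1}=\lambda^{k+\frac12}-\gamma\beta(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{1.2}$$

He *et al.* [3] analyzed the case $\alpha=\gamma\in(0,1)$. Gu, Jiang and Han [4] allowed different factors and added quadratic proximal terms. Li and Yuan [5] used logarithmic-quadratic proximal terms, which keep the iterates positive. Dou, Li and Liu [6] added an inertial step, following Chen *et al.* [7].

Bnouhachem and Qin [8] combined inertia with the SQP regularization. Their main result [8, Theorem 4.3] is the global convergence of the resulting method for $\alpha,\gamma\in(0,1)$, assuming a saddle point and a summability condition on the inertial terms. It is accompanied by best-iterate rates [8, Theorem 4.4].

The shortest route to these results that we know in the literature is the one taken in [8]. It has three parts: an inequality for the proximal kernel in the manner of Auslender, Teboulle and Ben-Tiba [9], the matrix contraction analysis of [4], and the inertial argument of Alvarez and Attouch [10] in the form given by Chen, Ma and Yang [11]. Other analyses do not cover this method. Adona and Gonçalves [12] treat a wider range of factors by a longer matrix argument, without inertia or the SQP kernel. The short proof of Lu and Yang [13] concerns ergodic rates of the ordinary alternating direction method and its relatives.

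We prove both theorems of [8] under their original hypotheses, with three simplifications.

- The two halves of an iteration satisfy the same identity, with $\alpha$ and $\gamma$ exchanged (Lemma 2.2). Adding the two copies gives a decrease that is already a sum of nonnegative terms. The auxiliary block matrices of [4, 8], and the matrix inequality comparing them, are not needed.
- The inertia is absorbed in a nonincreasing sequence that is comparable to the squared distance from a solution, up to a vanishing tail (Lemma 4.1). This removes the geometric convolution and the comparison of two cluster points used in [8, 11].
- The Lagrangian gap is kept in the decrease. The convergence and rate of the objective values then follow in one line, without the separate upper and lower estimates of [8].

Several ingredients are not new. Lemma 2.1 is a form of [8, Lemma 2.2], whose idea goes back to [9]. The norm $\|\cdot\|_H$ comes from [4, 8]. For quadratic proximal terms, Lemma 3.2 corresponds to [4, Lemma 3.2] after completing a square. Treating the two half steps alike is in the spirit of the description of the PRSM by two reflections [2]. The recursion for positive parts is from [10], and the last step of the convergence proof is the usual Fejér-Opial argument. Our contribution is the half-step derivation and the shorter proof built on it. No result of these papers is used without proof.

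## 2. Preliminaries

We write $\mathbb R^n_{++}$ for the interior of $\mathbb R^n_+$ and $[t]_+=\max\{t,0\}$. The parameters $\beta,r,s>0$ and $\alpha,\gamma,\mu\in(0,1)$ are fixed throughout.

### 2.1. The square quadratic proximal regularization

For $z,v\in\mathbb R^n_{++}$, the SQP kernel is

$$d_\phi(z,v)=\frac14\|z-v\|^2+\mu\sum_{j=1}^n v_j\big(\sqrt{z_j}-\sqrt{v_j}\big)^2 .\tag{2.1}$$

For $z,v,t\in\mathbb R^n$, define

$$\begin{aligned}
\Phi(z,v,t)&=(z-t)^\top(z-v)+\mu(v-t)^\top(z-v)\\
&=\frac{1+\mu}2\big(\|z-t\|^2-\|v-t\|^2\big)+\frac{1-\mu}2\|z-v\|^2 .
\end{aligned}\tag{2.2}$$

The function $\Phi$ is continuous and vanishes when $z=v$.

**Lemma 2.1.** *Let $f:\mathbb R^n_+\to\mathbb R$ be convex, $g:\mathbb R^n\to\mathbb R$ differentiable, $\kappa>0$ and $v\in\mathbb R^n_{++}$. If $z$ minimizes $f+g+\kappa d_\phi(\cdot,v)$ over $\mathbb R^n_{++}$, then*

$$2\big(f(z)-f(t)\big)+\kappa\Phi(z,v,t)\le-2(z-t)^\top\nabla g(z),\qquad\forall t\in\mathbb R^n_+ .$$

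*Proof.* Compare $z$ with $z+\epsilon(t-z)\in\mathbb R^n_{++}$, use the convexity of $f$, and let $\epsilon\downarrow0$. This gives the first-order condition

$$f(z)-f(t)+(z-t)^\top\big(\nabla g(z)+\kappa\nabla_zd_\phi(z,v)\big)\le0 .$$

Here $\nabla_zd_\phi(z,v)=\frac12(z-v)+\mu\psi$ with $\psi_j=v_j(1-\sqrt{v_j/z_j})$. In each coordinate, omitting the index,

$$2(z-t)\psi-(v-t)(z-v)=\big(\sqrt z-\sqrt v\big)^2\Big(v+t+2t\sqrt{v/z}\Big)\ge0 .\tag{2.3}$$

Hence $2(z-t)^\top\nabla_zd_\phi(z,v)\ge\Phi(z,v,t)$, and the lemma follows. □

### 2.2. Variational inequality characterization

Write $u=(x,y)$, $w=(x,y,\lambda)$, $\theta(u)=\theta_1(x)+\theta_2(y)$ and $\mathscr W=\mathbb R^{n_1}_+\times\mathbb R^{n_2}_+\times\mathbb R^l$. Let $\mathscr W^*$ be the set of saddle points of the Lagrangian of (1.1), which is the solution set of the mixed variational inequality in [8]. Thus $w^*\in\mathscr W$ belongs to $\mathscr W^*$ exactly when $Ax^*+By^*=b$ and

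$$\Gamma(u):=\theta(u)-\theta(u^*)-(\lambda^*)^\top(Ax+By-b)\ge0,\qquad\forall u\in\mathbb R^{n_1}_+\times\mathbb R^{n_2}_+ .\tag{2.4}$$

In that case $\theta(u^*)$ is the optimal value of (1.1).

### 2.3. Some notations

For $\tau\in\{\alpha,\gamma\}$ and $\ell,c\in\mathbb R^l$, set

$$E_\tau(\ell,c)=\frac{\|\ell-\tau\beta c\|^2}{(\alpha+\gamma)\beta}+(1-\tau)\beta\|c\|^2 ,$$

and define

$$\|w\|_H^2=\frac{1+\mu}2\big(r\|x\|^2+s\|y\|^2\big)+E_\alpha(\lambda,By).\tag{2.5}$$

This nonnegative quadratic form vanishes only at $w=0$, so $\|\cdot\|_H$ is a Euclidean norm. Expanding the square shows that it is the $H$-norm of [8].

**Lemma 2.2.** *If $\ell,a,c\in\mathbb R^l$ and $p=a+c$, then*

$$E_\alpha(\ell,c)-E_\gamma(\ell-\alpha\beta p,\,a)=2a^\top(\ell-\beta p)+(1-\alpha)\beta\|p\|^2 .$$

*The same identity holds with $\alpha$ and $\gamma$ exchanged.*

*Proof.* Put $m=\ell-\alpha\beta c$. Then $\ell-\alpha\beta p-\gamma\beta a=m-(\alpha+\gamma)\beta a$, so the left side equals

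$$2a^\top m-(\alpha+\gamma)\beta\|a\|^2+(1-\alpha)\beta\|c\|^2-(1-\gamma)\beta\|a\|^2 .$$

Both this expression and the right side expand to

$$2a^\top\ell-2\alpha\beta a^\top c-(1+\alpha)\beta\|a\|^2+(1-\alpha)\beta\|c\|^2 .$$

The last assertion follows by symmetry. □

## 3. The method

Let $0\le\rho_k\le\rho<1$ for all $k\geq 0$. The method of [8] is the following.

**Algorithm 3.1.**

*Step 0.* Choose $w^0=w^{-1}\in\mathbb R^{n_1}_{++}\times\mathbb R^{n_2}_{++}\times\mathbb R^l$ and set $k=0$.

*Step 1.* Compute

$$\begin{cases}
\bar w^k=(\bar x^k,\bar y^k,\bar\lambda^k)=w^k+\rho_k(w^k-w^{k-1}),\\
x^{k+1}=\arg\min\{L_\beta(x,\bar y^k,\bar\lambda^k)+r\,d_\phi(x,\bar x^k)\mid x\in\mathbb R^{n_1}_{++}\},\\
\lambda^{k+\frac12}=\bar\lambda^k-\alpha\beta p^k,\qquad\ \ p^k:=Ax^{k+1}+B\bar y^k-b,\\
y^{k+1}=\arg\min\{L_\beta(x^{k+1},y,\lambda^{k+\frac12})+s\,d_\phi(y,\bar y^k)\mid y\in\mathbb R^{n_2}_{++}\},\\
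\lambda^{k+1}=\lambda^{k+\frac12}-\gamma\beta q^k,\qquad q^k:=Ax^{k+1}+By^{k+1}-b.
\end{cases}\tag{3.1}$$

*Step 2.* Increase $k$ by one and repeat Step 1.

We omit the stopping test because the results are asymptotic. As in [8], a sequence generated by the algorithm is one for which all these steps are defined, which presupposes that $\bar x^k$ and $\bar y^k$ are positive. Remark 4.4 shows how to arrange this, and also how to dispense with it. The weight of the second kernel is printed as $r$ in [8, (3.1d)] and as $s$ in the analysis there; both readings are covered here.

The two assumptions of [8] are as follows.

**Assumption A.** The numbers $\delta_k:=\rho_k\|\bar w^k-w^{k-1}\|_H^2$ satisfy $\sum_{k=0}^\infty\delta_k<\infty$.

**Assumption B.** The set $\mathscr W^*$ is nonempty.

Lemma 2.1, applied to the two subproblems, gives for all $x\in\mathbb R^{n_1}_+$ and $y\in\mathbb R^{n_2}_+$

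$$2\big(\theta_1(x^{k+1})-\theta_1(x)\big)+r\Phi(x^{k+1},\bar x^k,x)\le2\big(A(x^{k+1}-x)\big)^\top(\bar\lambda^k-\beta p^k),\tag{3.2}$$

$$2\big(\theta_2(y^{k+1})-\theta_2(y)\big)+s\Phi(y^{k+1},\bar y^k,y)\le2\big(B(y^{k+1}-y)\big)^\top(\lambda^{k+\frac12}-\beta q^k).\tag{3.3}$$

**Lemma 3.2.** *Let $\{w^k\}$ be generated by Algorithm 3.1 and let $w^*\in\mathscr W^*$. Then*

$$\|w^{k+1}-w^*\|_H^2+D_k\le\|\bar w^k-w^*\|_H^2,$$

*where $D_k$ is the following sum of nonnegative terms:*

$$D_k=2\Gamma(u^{k+1})+\frac{1-\mu}2\big(r\|x^{k+1}-\bar x^k\|^2+s\|y^{k+1}-\bar y^k\|^2\big)+(1-\alpha)\beta\|p^k\|^2+(1-\gamma)\beta\|q^k\|^2 .$$

*Proof.* Put $a=A(x^{k+1}-x^*)$, $\bar c=B(\bar y^k-y^*)$ and $c=B(y^{k+1}-y^*)$. Then $p^k=a+\bar c$ and $q^k=c+a$. Applying Lemma 2.2 to each multiplier update, we get

$$\begin{aligned}
E_\alpha(\bar\lambda^k-\lambda^*,\bar c)-E_\gamma(\lambda^{k+\frac12}-\lambda^*,a)&=2a^\top(\bar\lambda^k-\beta p^k-\lambda^*)+(1-\alpha)\beta\|p^k\|^2,\\
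E_\gamma(\lambda^{k+\frac12}-\lambda^*,a)-E_\alpha(\lambda^{k+1}-\lambda^*,c)&=2c^\top(\lambda^{k+\frac12}-\beta q^k-\lambda^*)+(1-\gamma)\beta\|q^k\|^2 .
\end{aligned}$$

Add these identities, so that $E_\gamma$ cancels. By (3.2) and (3.3) at $(x^*,y^*)$, and since $a+c=q^k$, the two inner-product terms add up to at least

$$2\Gamma(u^{k+1})+r\Phi(x^{k+1},\bar x^k,x^*)+s\Phi(y^{k+1},\bar y^k,y^*).$$

By the second line of (2.2) and the definition (2.5), the resulting inequality is the one claimed. □

## 4. The convergence of the method

In this section $\{w^k\}$ is generated by Algorithm 3.1. For $w^*\in\mathscr W^*$, put

$$h_k=\|w^k-w^*\|_H^2,\qquad e_k=[h_k-h_{k-1}]_+,\qquad V_k=h_k+\frac1{1-\rho}\Big(\rho e_k+\sum_{j\ge k}\delta_j\Big).$$

**Lemma 4.1.** *Under Assumption A, for every $w^*\in\mathscr W^*$ and $k\ge0$,*

$$V_{k+1}+D_k\le V_k\qquad\text{and}\qquad h_k\le V_k\le\frac1{1-\rho}\Big(h_k+\sum_{j\ge k}\delta_j\Big).$$

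*Proof.* The bounds on $V_k$ follow from $0\le e_k\le h_k$. Since $\bar w^k-w^{k-1}=(1+\rho_k)(w^k-w^{k-1})$, we have

$$\|\bar w^k-w^*\|_H^2=h_k+\rho_k(h_k-h_{k-1})+\rho_k(1+\rho_k)\|w^k-w^{k-1}\|_H^2\le h_k+\rho e_k+\delta_k .$$

Lemma 3.2 therefore gives

$$h_{k+1}+D_k\le h_k+\rho e_k+\delta_k,\qquad\text{and hence}\qquad e_{k+1}\le\rho e_k+\delta_k .$$

Adding $\rho/(1-\rho)$ times the second inequality to the first yields

$$h_{k+1}+\frac{\rho e_{k+1}}{1-\rho}+D_k\le h_k+\frac{\rho e_k+\delta_k}{1-\rho},$$

which is $V_{k+1}+D_k\le V_k$. □

We can now prove the main theorem of [8].

**Theorem 4.2** ([8, Theorem 4.3]). *Let $\{w^k\}$ be generated by Algorithm 3.1, and let Assumptions A and B hold. Then*

(i) *$\sum_{k=0}^\infty\|Ax^{k+1}+By^{k+1}-b\|^2<\infty$, and in particular $Ax^k+By^k-b\to0$;*

(ii) *$\theta_1(x^k)+\theta_2(y^k)$ tends to the optimal value of (1.1);*

(iii) *$\{w^k\}$ has a limit $w^\infty\in\mathscr W^*$.*

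*Proof.* Fix $w^*\in\mathscr W^*$. By Lemma 4.1, $\{w^k\}$ is bounded and $\sum_kD_k\le V_0<\infty$. Thus the sequences $\Gamma(u^{k+1})$, $x^{k+1}-\bar x^k$, $y^{k+1}-\bar y^k$, $p^k$ and $q^k$ are square summable. So are

$$\bar\lambda^k-\lambda^{k+1}=\beta(\alpha p^k+\gamma q^k)\qquad\text{and}\qquad\theta(u^{k+1})-\theta(u^*)=\Gamma(u^{k+1})+(\lambda^*)^\top q^k .$$

Consequently,

$$\sum_{k=1}^\infty\eta_k<\infty,\qquad\eta_k:=\|w^k-\bar w^{k-1}\|_H^2+\|Ax^k+By^k-b\|^2+|\theta(u^k)-\theta(u^*)|^2 .\tag{4.1}$$

This proves (i) and (ii).

Choose a subsequence $w^{k_j+1}\to w^\infty\in\mathscr W$. By (4.1), $\bar w^{k_j}\to w^\infty$ and $Ax^\infty+By^\infty=b$. Since $p^k\to0$, we also have $\lambda^{k_j+\frac12}\to\lambda^\infty$. Add (3.2) and (3.3) and let $k=k_j\to\infty$. The terms with $\Phi$ tend to zero, and lower semicontinuity gives

$$\theta(u^\infty)-\theta(u)\le-(\lambda^\infty)^\top(Ax+By-b),\qquad\forall u\in\mathbb R^{n_1}_+\times\mathbb R^{n_2}_+ .$$

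Hence $w^\infty\in\mathscr W^*$ by (2.4).

Now apply Lemma 4.1 with $w^*=w^\infty$. Its upper bound gives $V_{k_j+1}\to0$. As $\{V_k\}$ is nonincreasing, $\|w^k-w^\infty\|_H^2\le V_k\to0$. This proves (iii). □

The rates are a direct consequence of (4.1).

**Theorem 4.3** ([8, Theorem 4.4]). *Under the hypotheses of Theorem 4.2, for $w^*\in\mathscr W^*$,*

(a) $\min_{1\le i\le k}\|w^i-\bar w^{i-1}\|_H=o(1/\sqrt k)$;

(b) $\min_{1\le i\le k}\|Ax^i+By^i-b\|=o(1/\sqrt k)$;

(c) $\min_{1\le i\le k}|\theta(u^i)-\theta(u^*)|=o(1/\sqrt k)$.

*Moreover, the three rates are attained at a common index $i=i(k)\le k$.*

*Proof.* By (4.1),

$$\frac k2\min_{1\le i\le k}\eta_i\le\sum_{k/2<i\le k}\eta_i\to0 .$$

Take for $i(k)$ an index at which this minimum is attained. □

In [8], the norm in (a) is denoted by $\|\cdot\|_G$, while the proof uses $H$. The statement is the same for every fixed norm. The next two remarks are not needed for the proofs above.

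**Remark 4.4.** The kernel extends to all $z\in\mathbb R^n_+$ and $v\in\mathbb R^n$ if $v_j$ is replaced by $[v_j]_+$ in the sum in (2.1). Each subproblem, posed on the closed orthant, is then lower semicontinuous and strongly convex, so it has a unique minimizer $z$.

This minimizer has $z_j>0$ whenever $v_j>0$. Otherwise, raising $z_j$ from $0$ to $\epsilon$ would lower the kernel by $2\mu v_j^{3/2}\sqrt\epsilon+O(\epsilon)$, while by convexity the other terms would rise by at most $O(\epsilon)$. There are two consequences.

- For positive $\bar x^k$ and $\bar y^k$, the subproblems in (3.1) are solvable. Since $x^k$ and $y^k$ are positive, a small enough $\rho_k>0$ makes $\bar x^k$ and $\bar y^k$ positive and gives $\delta_k\le(k+1)^{-2}$. Thus positivity and Assumption A can both be enforced during the run.
- With the extended kernel, positivity of $\bar x^k$ and $\bar y^k$ is unnecessary. If $v_j\le0$, then $\psi_j=0$, and the left side of (2.3) is $(t_j-v_j)(z_j-v_j)\ge0$. So Lemma 2.1 remains true on the closed orthant. No other step uses strict positivity, so Theorems 4.2 and 4.3 hold for this version too, under Assumptions A and B.

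**Remark 4.5.** Lemma 4.1 of [8] asserts that $\sum_k\|w^k-w^*\|_H^2<\infty$ for every $w^*\in\mathscr W^*$, and the proof of Lemma 4.2 there uses this assertion. It cannot hold when $\mathscr W^*$ has two points, as happens for $\theta=0$ with the scalar constraint $x-y=0$. The argument given for it shows only that $\|w^k-w^*\|_H$ converges. The proof above does not use the assertion, and so confirms that the two theorems of [8] are unaffected.

## 5. The conclusion

Under Assumptions A and B, with $\alpha,\gamma\in(0,1)$ and $\rho_k\le\rho<1$, the convergence of the inertial PRSM with SQP regularization reduces to the scalar inequality (2.3), the half-step identity of Lemma 2.2, and the monotonicity of $\{V_k\}$. The same facts give the three best-iterate rates at a common index. No rank condition on $A$ or $B$ is required.
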